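# Tensor ReLU Layers Have Asymptotically as Many Local Linear Models as Dense Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor ReLU layer is a dense layer whose weight matrix must be a Kronecker product, so it unwraps into at most as many local linear models as the best dense layer. This paper determines when the bound is attained, for layers that expand each mode by a constant factor. First, once every mode exceeds an explicit multiple of the logarithm of the width, almost every tensor layer attains a $1-o(1)$ fraction of the dense maximum, with or without biases. Second, below this threshold the fraction tends to zero. Finally, we draw consequences for regression trees, deep tensor networks and matrix completion. The main step is that, in input dimension $n$, a random set of exactly $n$ columns of a generic Kronecker product is a basis with probability tending to one.

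**Keywords:** ReLU Networks, Tensor Neural Networks, Activation Regions, Tensor Matroids

## 1 Introduction

A ReLU network can be explained exactly by listing its activation regions and the linear model it applies on each (Sudjianto et al., 2020). Villani and McBurney (2023) extend this *unwrapping* to networks built from Tucker products, and turn unwrapped networks into regression trees and propositional theories. They note that vectorising a tensor network gives a feed-forward network with Kronecker weights, so tensor networks cannot be more expressive than dense ones.

One might expect this comparison to be far from tight. A tensor layer with $N$ neurons and $k$ equal modes has $O(N^{2/k})$ weights, against order $N^2$ for a dense layer, and its weight vectors satisfy many linear relations. We show that nevertheless the bound on the number of local linear models cannot be improved by even a constant factor, unless some mode has only logarithmic size.

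**Related Work.** The counts for dense layers are due to Cover (1965) and Zaslavsky (1975), and Montúfar et al. (2014) give lower bounds for deep networks. Xiong et al. (2020) count the regions of convolutional layers through independent sets of weight vectors, as we do. Chen et al. (2023) treat graph convolutions.

The independent sets of a generic Kronecker product form the *tensor matroid*, studied in coding theory by Gopalan et al. (2017). Their conjectured description of it fails already for two modes (Holzbaur et al., 2021). Brakensiek et al. (2024) relate it by duality to matrix completion. Related thresholds are known for the rigidity of random graphs (Lew et al., 2023; Peled and Peleg, 2024).

The closest methods we know are symmetry arguments for erasure codes (Kudekar et al., 2017) and estimates for independently drawn tensors (Baldi and Vershynin, 2019). These control random sets up to a small relative error in size. Accuracy of that kind determines a region count only up to a factor $e^{o(N)}$. A factor $1+o(1)$ requires, in general, accuracy to a single element.

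**Roadmap.** Section 2 fixes notation and states the main theorems. Section 3 gives their consequences. All proofs are in the Appendices.

## 2 Counting the Regions of Tensor Layers

We first reduce the count to linear algebra, and then compare tensor layers with dense ones.

### 2.1 Preliminaries

**Definition 1 (Tensor Layer).** A tensor layer with input sizes $n_1,\dots,n_k$ and output sizes $N_1,\dots,N_k$ is a map
$$\chi\mapsto\sigma\big([\![\chi;A_1,\dots,A_k]\!]+\mathbf b\big),$$
where $\sigma$ is the element-wise ReLU, $A_j\in\mathbb R^{n_j\times N_j}$ acts on mode $j$, and $\mathbf b$ is a tensor of biases.

Put $n=\prod_j n_j$, $N=\prod_j N_j$ and $N_{\min}=\min_jN_j$. The neurons are indexed by $\Omega=[N_1]\times\dots\times[N_k]$. Neuron $e=(i_1,\dots,i_k)$ has preactivation $\langle u_e,\chi\rangle+\mathbf b_e$, where $u_e$ is the tensor product of column $i_1$ of $A_1$, column $i_2$ of $A_2$, and so on. A **line** in direction $j$ is a subset of $\Omega$ obtained by fixing all coordinates except the $j$th.

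An **activation region** is the set of inputs sharing one activation pattern. We count those with non-empty interior. For a dense layer with $n$ inputs and $N$ neurons, the maximum counts with and without biases are
$$Z(N,n)=\sum_{s=0}^{n}\binom Ns,\qquad Z_0(N,n)=2\sum_{s=0}^{n-1}\binom{N-1}{s}.$$

The weights are **generic** if every minor of $A_1,\dots,A_k$ and of $A_1\otimes\dots\otimes A_k$ that is a non-zero polynomial in the weights takes a non-zero value. Almost all real weights are generic. We call $X\subseteq\Omega$ **independent** or **spanning** if the vectors $(u_e)_{e\in X}$ are so for generic weights. To prove either property it suffices to exhibit one choice of complex weights for which it holds.

**Theorem 1 (Regions of an Arrangement;** Zaslavsky, 1975; see Stanley, 2007**).** *Let $(u_e)_{e\in\Omega}$ be non-zero real vectors, and consider the hyperplanes $\langle u_e,\chi\rangle+\mathbf b_e=0$.*

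1. *For almost every $\mathbf b$, the number of regions equals the number of linearly independent subfamilies of $(u_e)$.*
2. *For $\mathbf b=0$ and any linear order on $\Omega$, it equals the number of sets $I\subseteq\Omega$ with no broken circuit. This means that for no $e\in\Omega$ does $u_e$ lie in the span of $\{u_f:f\in I,\ f>e\}$.*

**Definition 2 (Proportional Sizes).** A sequence of layer sizes is *proportional* if $k$ is fixed, $N_{\min}\to\infty$, and $n_j/N_j\to\rho_j\in(0,1)$ for every $j$. We put $\rho=\prod_j\rho_j$. For $p\in(0,1)$, the sequence is *$p$-wide* if for every $j$
$$p<\rho_j\quad\text{and}\quad\liminf\frac{N_j\,\mathrm{KL}(\rho_j\|p)}{\ln N}>1,$$
where $\mathrm{KL}(x\|p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$.

Limits are taken along the sequence, and *whp* means with probability tending to one.

### 2.2 Tensor Layers against Dense Layers

**Theorem 2 (Regions of a Tensor Layer).** *Take proportional sizes with $k\ge2$, and put*
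$$\bar\rho=\min\{\rho,\tfrac12\},\qquad\Lambda=\min_j\frac{N_j\,\mathrm{KL}(\rho_j\|\bar\rho)}{\ln N}.$$

1. *If $\liminf\Lambda>1$, a tensor layer with generic weights has $(1-o(1))Z(N,n)$ activation regions for almost every bias.*
2. *If $\liminf\Lambda>1$, the same layer has $(1-o(1))Z_0(N,n)$ activation regions with zero bias, and at least as many with any other bias.*
3. *If $\limsup\Lambda<1$, every tensor layer of these sizes has $o(Z(N,n))$ activation regions.*

For example, take a matrix layer that doubles both modes. Its threshold is $N_{\min}\sim 2\ln N/\ln(4/3)\approx6.95\ln N$. The elementary construction, which gives each input entry four neurons of its own, has $5^n$ regions. Above the threshold, Gaussian weights and biases give the full dense count, which grows like $(256/27)^n\approx9.48^n$. Part 2 shows that the phenomenon does not depend on the $N$ free biases.

When $\rho<1/2$, the sum $Z(N,n)$ is dominated by its last few terms. The theorem therefore rests on the following exact statement.

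**Theorem 3 (Random Neurons Form a Basis).** *For $\rho$-wide proportional sizes, a uniformly random set of exactly $n$ neurons is independent whp.*

The proof shows that such a set has no short linear relation, and that a random set of $n-1$ neurons has few other neurons in its span. Both facts come from degenerating the weights into long thin blocks, where a dimension count applies.

The result is asymptotic and we give no rate. It does not cover $\Lambda\to1$, or limiting ratios $\rho_j\in\{0,1\}$, which include graph convolutions with a square operator.

## 3 Consequences

### 3.1 Trees and Theories

The tree of Villani and McBurney has one linear model for each activation pattern. Weight sharing gives no way to shorten it.

**Corollary 1 (Trees for a Tensor Layer).** *In the setting of Theorem 2(1), every Multivariate Regression Tree computing the layer has at least $(1-o(1))Z(N,n)$ leaves. The Boolean algebra generated by the layer's half-spaces has at least as many atoms.*

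For comparison, $Z(N,n)$ leaves suffice for any dense layer of the same dimensions.

### 3.2 Deep Tensor Networks

Tensor networks also attain the lower bound that Montúfar et al. (2014) prove for dense networks. We do not claim that this is the maximum for deep networks.

**Corollary 2 (Deep Networks).** *Suppose $\liminf\Lambda>1$ and every $N_j/n_j$ is an integer. For every $L\ge1$, some tensor network with $L$ layers, each of output sizes $N_1,\dots,N_k$, has at least*
$$(1-o(1))\,(N/n)^{n(L-1)}\,Z(N,n)$$
*activation regions.*

### 3.3 Matrix Completion

For two modes, the dual of Theorem 3 says that completion at proportional rank needs no oversampling at all.

**Corollary 3 (Completion at the Dimension Count).** *Let $r\to\infty$, with $r/N_1$ and $r/N_2$ converging in $(0,1)$. Whp, a uniformly random set of exactly $r(N_1+N_2-r)$ entries determines a generic $N_1\times N_2$ matrix of rank $r$ up to finitely many choices.*

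## Appendix A: Proof of Three Lemmas in Linear Algebra

In Appendices A–D vector spaces are complex. We write $U_X$ for the span of the weight vectors indexed by $X$.

**Lemma 1 (Pivots).** *If $T$ is independent and $W$ is a subspace, there is $P\subseteq T$ with $|P|\le\dim W$ such that $\dim(U_X\cap W)\le|X\cap P|$ for all $X\subseteq T$.*

*Proof.* Identify $U_T$ with $\mathbb C^T$. Choose a set $P$ of $\dim(U_T\cap W)$ coordinates onto which $U_T\cap W$ projects injectively. Then $U_X\cap W$ injects into $\mathbb C^{X\cap P}$. ∎

The next lemma is a standard kind of incidence count. Its hypotheses are stability conditions in the sense of King (1994), with a margin.

**Lemma 2 (Adding a Mode).** *Let $U_1,\dots,U_{N_1}$ be subspaces of a space $V$ of dimension $d$. For $a_1,\dots,a_{N_1}\in\mathbb C^{n_1}$ define*
$$\Phi_a:\bigoplus_iU_i\to\mathbb C^{n_1}\otimes V,\qquad(x_i)_i\mapsto\sum_ia_i\otimes x_i.$$

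1. *If $\sum_i\dim(U_i\cap W)\le(n_1-d)\dim W$ for all subspaces $W\subseteq V$, some $\Phi_a$ is injective.*
2. *If $\sum_i\dim((U_i+W)/W)\ge(n_1+d)\dim(V/W)$ for all subspaces $W\subseteq V$, some $\Phi_a$ is surjective.*

*Proof.* (1) Fix $1\le w\le d$, and consider the tuples $x$ whose entries span a subspace $W$ of dimension $w$. The Grassmannian has dimension at most $wd$, so these tuples form a constructible set of dimension at most $wd+(n_1-d)w=n_1w$. For each such $x$, the equation $\Phi_a(x)=0$ imposes $n_1w$ independent linear conditions on $a$.

The solutions $(a,x)$ therefore form a set of dimension at most $n_1N_1$. Since $x$ can be rescaled, its projection to $a$ has dimension less than $n_1N_1$. Choose $a$ outside these $d$ projections.

(2) If $\Phi_a$ is not surjective, some non-zero linear map $Y:V\to(\mathbb C^{n_1})^*$ has $Y(U_i)$ annihilating $a_i$ for all $i$. Maps of rank $r\ge1$ form a variety of dimension at most $r(n_1+d)$. One with kernel $W$ imposes $\sum_i\dim((U_i+W)/W)\ge r(n_1+d)$ independent linear conditions on $a$. Since $Y$ can be rescaled, we conclude as in (1). ∎

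The last lemma bounds the generalised Hamming weights of a product code; compare Wei and Yang (1993).

**Lemma 3 (Supports).** *Let the weights be generic and $\max_jn_j/N_j\le\gamma<1$. For every subspace $W$ of codimension $r$, at least $N(r/n)^\gamma$ of the vectors $u_e$ lie outside $W$.*

*Proof.* We show by induction on $k$ that if $|X|=\mu N$, the functionals vanishing on all $u_e$ with $e\notin X$ form a space of dimension at most $n\mu^{1/\gamma}$. Taking $X=\{e:u_e\notin W\}$ gives the lemma. We use only that any $n_j$ columns of $A_j$ form a basis. The case $k=0$, where $n=N=1$, is clear.

Order the slices of $X$ along mode 1 by density, $\mu_1\le\dots\le\mu_{N_1}$. Let $s$ be the mean of the first $n_1$ densities and put $t=\mu_{n_1}$. A functional is determined by its contractions with the first $n_1$ columns of $A_1$. By induction the dimension is at most
$$\frac n{n_1}\sum_{i\le n_1}\mu_i^{1/\gamma}\le n\,s\,t^{1/\gamma-1}.$$
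Since $s\le t$, the weighted AM–GM inequality gives
$$\mu\ge\tfrac{n_1}{N_1}s+\big(1-\tfrac{n_1}{N_1}\big)t\ge\gamma s+(1-\gamma)t\ge s^\gamma t^{1-\gamma}.$$
Raising this to the power $1/\gamma$ completes the induction. ∎

## Appendix B: Proof of the Block Decomposition

We write $S_p$ for a random subset containing each element independently with probability $p$. We use two bounds from Hoeffding (1963):

- The mean of $m$ samples in $[0,1]$, drawn independently or without replacement, deviates from its expectation by more than $\xi$ with probability at most $2e^{-2m\xi^2}$.
- For $x>p$, we have $\Pr(\mathrm{Bin}(m,p)\ge xm)\le e^{-m\,\mathrm{KL}(x\|p)}$.

**Splitting.** Partition $[N_j]$ into parts, split $\mathbb C^{n_j}$ into one summand for each part, and place the columns of each part in its summand. The Kronecker product becomes block diagonal, and each block is a smaller tensor layer. The free weights can be chosen generic for all blocks at once. Hence *a set that is independent in every block is independent, and a set that spans every block is spanning.*

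**The blocks.** Take proportional sizes with $k\ge2$ and $\ln N=O(N_{\min})$. After passing to finitely many subsequences and relabelling, assume that $N_1$ is the largest output size. Put
$$\beta=\big\lfloor\min\{N_1^{1/(4k)},N_{\min}^2\}\big\rfloor,\qquad\text{so that }\beta=\omega(\ln N).$$
For each $j\ge2$, split $[N_j]$ and $\mathbb C^{n_j}$ as evenly as possible into $\max\{1,\lfloor N_j/\beta\rfloor\}$ pieces. Every part has at most $2\beta$ elements, and either has at least $\beta$ or is all of $[N_j]$. A *partition* is obtained from this one by permuting each $[N_j]$, $j\ge2$.

A block has the form $[N_1]\times\Omega'$. Its **cross-section** $\Omega'$ is a tensor layer with $k-1$ modes, for which we fix generic weights. Write $V$ for its input space, $d=\dim V$ and $M=|\Omega'|$. With $\theta=\rho_1$ and $\rho'=\rho_2\cdots\rho_k$, we have
$$\rho=\theta\rho',\qquad d/M\to\rho',\qquad d\le M\le N_1^{1/4}\text{ eventually}.$$
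The **rows** of a set $X$ in the block are the sets $X_i=\{e\in\Omega':(i,e)\in X\}$.

Call proportional sizes **balanced** if $\ln N=O(\ln N_{\min})$. Balanced sizes are $p$-wide for all $p<\min_j\rho_j$. The cross-sections are proportional with ratios $\rho_2,\dots,\rho_k$. They are also balanced, because their output sizes lie between $\sqrt\beta$ and $2\beta$. They have boundedly many shapes, so all estimates below are uniform over blocks.

The **profile** of a subspace $W\subseteq V$ is the function $X\mapsto\dim(U_X\cap W)$ on subsets of $\Omega'$. It determines $\dim W$ and the function
$$\mathrm{rk}_W(X)=\dim((U_X+W)/W).$$

**Lemma 4 (Uniform Averaging).** *Let $\varphi_W:2^{\Omega'}\to[0,1]$ depend on $W$ only through its profile, and let $R_1,\dots,R_{N_1}$ be the rows of $S_p$ in a block. Except with probability $\exp(-N_1^{4/5})$, every $W$ satisfies*
$$\Big|\frac1{N_1}\sum_i\varphi_W(R_i)-\mathbb E\,\varphi_W(R_1)\Big|\le N_1^{-1/10}.$$

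*Proof.* Write $W$ as the column space of a $d\times d$ matrix and append the $M$ weight vectors as columns. The profile is determined by which minors vanish. There are at most $8^M$ minors, each of degree at most $d$ in $d^2$ variables.

By Rónyai et al. (2001), $m$ polynomials of degree at most $D$ in $t$ variables have at most $\binom{mD+t}t$ zero-patterns. So there are at most $\exp(O(M^3))\le\exp(O(N_1^{3/4}))$ profiles. Each fails with probability at most $2\exp(-2N_1^{4/5})$, and a union bound applies. ∎

**Lemma 5 (Choice of Partition).** *Suppose blocks are called good or bad according to their intersection with $S_p$, and that for a fixed partition all blocks are good whp. Fix $\xi>0$. Then whp the following holds. For every $X\subseteq\Omega$, there is a partition in which all blocks are good and $X$ has density within $\xi$ of $|X|/N$ in each block.*

*Proof.* By symmetry and Markov's inequality, whp at least half of all partitions have only good blocks.

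Now fix any $X$ and take a uniformly random partition. For a given block, restrict modes $2,\dots,k$ to their parts one at a time. Each restriction either changes nothing or replaces the density of $X$ by the mean of at least $\beta$ samples, drawn without replacement, whose expectation is the previous density. So some block deviates by more than $\xi$ with probability at most $2kN\exp(-2\beta\xi^2/k^2)=o(1)$, uniformly in $X$. Some partition therefore has both properties. ∎

## Appendix C: Statement and Proof of the Estimates for Random Sets

Call a set **$\varepsilon$-light** if, for every $j$, it has at most $(\rho_j-\varepsilon)N_j$ elements on each line in direction $j$. Note that $p$-wide sizes satisfy $\ln N=O(N_{\min})$, and are $p'$-wide for all $p'$ close to $p$.

**Proposition 1.** *For proportional sizes with $k\ge1$, the following hold.*

* **(a)** *If $p<\rho$ and the sizes are $p$-wide, then $S_p$ is independent whp.*
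* **(b)** *If $p<\rho$, $\varepsilon>0$ and the sizes are balanced, then $S_p$ is both $\varepsilon$-light and dependent with probability at most $\exp(-\omega(N_{\min}))$.*
* **(c)** *If $k=1$ or the sizes are $\rho$-wide, there are $p\in(\rho,1)$ and $c>0$ such that whp every subset of $S_p$ with at most $cN$ elements is independent.*
* **(d)** *If $k=1$ or the sizes are $\rho$-wide, then for every $\delta\in(0,1)$ there is $p\in(0,\rho)$ such that whp every $F\supseteq S_p$ with $|F|\ge(\rho+\delta)N$ is spanning. In particular, $S_q$ is spanning whp for every $q>\rho$.*

*Proof.* The last sentence of (d) follows from the first by taking $\delta=(q-\rho)/2$ and coupling $S_p\subseteq S_q$.

We prove all four statements by induction on $k$. For $k=1$, a set is independent if and only if it has at most $n$ elements, and spanning if and only if it has at least $n$. All four statements follow.

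Let $k\ge2$, and use the blocks of Appendix B. The cross-sections are balanced, so the induction hypothesis applies to them. Write $R_i$ for the rows of $S_p$ in a block.

**Claim.** *If $p<\rho'$ and the sizes are $p$-wide, then whp every row of every block of a fixed partition is independent.*

Choose $\varepsilon>0$ so that, for all $j$, we have $\rho_j-\varepsilon>p$ and $\liminf N_j\mathrm{KL}(\rho_j-\varepsilon\|p)/\ln N>1$. The rows contain at most $kN$ lines in total. A line in direction $j$ has length either $N_j$ or at least $\beta=\omega(\ln N)$. So it has density above $\rho_j-\varepsilon$ with probability $o(1/N)$, and whp all rows are $\varepsilon$-light.

By (b) for the cross-section, a given row is $\varepsilon$-light and dependent with probability $\exp(-\omega(\min\{N_{\min},\beta\}))=o(1/N)$. There are at most $N$ rows, which proves the Claim.

**Proof of (a).** Choose $q$ with $p/\theta<q<\rho'$. Generate a row by drawing $T\subseteq\Omega'$ with density $q$ and keeping each element with probability $p/q$. By (a) for the cross-section, $T$ is independent whp. Lemma 1 gives, uniformly in $W$,
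$$\mathbb E\dim(U_{R_i}\cap W)\le(p/q+o(1))\dim W.$$
Now $p/q<\theta$ and $n_1-d=(\theta+o(1))N_1$. By Lemma 4, except with probability $\exp(-N_1^{4/5})$, a block satisfies
$$\sum_i\dim(U_{R_i}\cap W)\le(n_1-d)\dim W\quad\text{for all }W.\tag{1}$$
There are at most $N\le N_1^k$ blocks. So whp all satisfy (1) and, by the Claim, have independent rows. Lemma 2(1) and splitting show that $S_p$ is independent.

**Proof of (b).** We reserve a few dimensions for exceptional slices. Choose $0<\varepsilon'<\min\{\varepsilon/2,\rho_1,\rho_2\}$ with $p<(\rho_1-\varepsilon')(\rho_2-\varepsilon')\rho_3\cdots\rho_k$. Put $\tilde n_j=n_j-\lfloor\varepsilon'N_j\rfloor$ for $j=1,2$. Fix a partition for the layer with input sizes $(\tilde n_1,\tilde n_2,n_3,\dots,n_k)$, to which the proof of (a) applies. We discard three events, each of probability $\exp(-\omega(N_{\min}))$.

First, let $E_1$ be the set of $i\in[N_1]$ for which row $i$ of some block is dependent. These events are independent over $i$, and each has probability $o(1)$ by the Claim. So $|E_1|>\varepsilon'N_1$ has probability at most $2^{N_1}o(1)^{\varepsilon'N_1}$.

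Second, put $K=\lfloor N_{\min}/N_1^{3/4}\rfloor$. The blocks are disjoint, so more than $K$ of them violate (1) with probability at most $(N\exp(-N_1^{4/5}))^{K+1}$. Otherwise, the union $E_2\subseteq[N_2]$ of the mode-2 parts of the violating blocks has at most $2\beta K=o(N_2)$ elements.

Third, regard a slice with $i_1$ fixed as a layer with input sizes $(n_2,\dots,n_k)$, and a slice with $i_2$ fixed as one with input sizes $(\tilde n_1,n_3,\dots,n_k)$. By (b) for $k-1$ modes and a union bound, we may discard the event that some such slice of $S_p$ is $\varepsilon/2$-light and dependent.

Suppose that none of these events occurs and that $S_p$ is $\varepsilon$-light. Then all the slices just described are $\varepsilon/2$-light, and hence independent. By Lemma 2(1), the elements with $i_1\notin E_1$ and $i_2\notin E_2$ are independent for input sizes $(\tilde n_1,\tilde n_2,n_3,\dots)$.

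Split mode 2, giving each index of $E_2$ its own one-dimensional summand. This shows that the elements with $i_1\notin E_1$ are independent for input sizes $(\tilde n_1,n_2,n_3,\dots)$. Splitting mode 1 in the same way along $E_1$ shows that $S_p$ is independent.

**Proof of (c).** Let $q>\rho'$ and $c'$ be given by (c) for the cross-section. Decreasing $q$, assume $\theta q<\rho'$. Choose positive integers $\ell,m$ with $\rho/q<\ell/m<\theta$, and put $p=q\ell/m$, so that $\rho<p<\rho'$. Taking $\ell/m$ close to $\rho/q$ makes the sizes $p$-wide. Define
$$\psi_W(R)=\max\{\dim(U_X\cap W):X\subseteq R,\ |X|\le c'M/m\}.$$

Draw $T\subseteq\Omega'$ with density $q$, and colour its elements independently and uniformly from $\mathbb Z/m$. Let $T_s$ consist of those with colour in $\{s,\dots,s+\ell-1\}$. Each $T_s$ is distributed as a row. Let $X_s\subseteq T_s$ attain $\psi_W(T_s)$.

The union of the $X_s$ is a subset of $T$ with at most $c'M$ elements. It is therefore independent on an event of probability $1-o(1)$ that does not depend on $W$. Each element lies in at most $\ell$ of the $X_s$, so on this event Lemma 1 gives $\sum_s\psi_W(T_s)\le\ell\dim W$. Hence
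$$\mathbb E\,\psi_W(R_i)\le(\ell/m+o(1))\dim W.$$

Call a block good if its rows are independent and the conclusion of Lemma 4 holds for $\psi_W/\dim W$, $W\ne0$. Whp all blocks of a fixed partition are good. Choose $c>0$ with $\ell/m+2cm/c'<\theta$, and assume the conclusion of Lemma 5 with $\xi=c$.

Let $C\subseteq S_p$ have at most $cN$ elements. Take a partition into good blocks in each of which $C$ has density at most $2c$. In one block, at most $2cmN_1/c'$ rows $C_i$ have more than $c'M/m$ elements. So for every $W$,
$$\sum_i\dim(U_{C_i}\cap W)\le\Big(\frac\ell m+\frac{2cm}{c'}+o(1)\Big)N_1\dim W\le(n_1-d)\dim W.$$
By Lemma 2(1) and splitting, $C$ is independent.

**Proof of (d).** Fix $0<\lambda<\rho'-\rho$ and put $\eta=\lambda\delta/8$. We verify the hypothesis of Lemma 2(2), separately for large and for small $W$.

*Large subspaces.* Let $W$ have codimension $r$ with $1\le r\le(1-\eta)d$. For $R\subseteq\Omega'$ of density $t\rho'$, put $G(t)=\mathbb E\,\mathrm{rk}_W(R)/r$. This polynomial is concave on $[0,1/\rho']$: its second derivative is a positive multiple of a sum of expected second differences of the submodular function $\mathrm{rk}_W$.

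Fix $\gamma$ with $\max_j\rho_j<\gamma<1$. The space $U_R+W$ has codimension $r-\mathrm{rk}_W(R)\le(1-\eta)d$. By Lemma 3,
$$G'(t)\ge\frac{\rho'}r\,\mathbb E\,\#\{e\in\Omega':u_e\notin U_R+W\}\ge\frac{\rho'M}d(1-\eta)^{\gamma-1}\,(1-G(t)).$$
Since $\rho'M/d\to1$, eventually $G(t)\ge1-e^{-\kappa t}$ for a constant $\kappa>1$. So there are constants $t_0\in(0,\theta)$ and $\eta_0>0$, independent of $W$, with $G(t_0)\ge t_0+\eta_0$.

By (d) for the cross-section, $G(t_1)\ge1-o(1)$ for every fixed $t_1\in(1,1/\rho')$. Concavity gives, for $t_0\le t\le t_1$,
$$G(t)\ge\frac{(t_1-t)(t_0+\eta_0)+(t-t_0)}{t_1-t_0}-o(1).$$
At $(t,t_1)=(\theta,1)$ the fraction equals $\theta+\eta_0(1-\theta)/(1-t_0)>\theta$. By continuity, fix $t<\theta$ and $t_1>1$ for which it still exceeds $\theta$, and for which $p=t\rho'$ satisfies $\rho-2\eta\le p<\rho$. Then, for some constant $\theta^+>\theta$ and all these $W$, the rows of $S_p$ satisfy
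$$\mathbb E\,\mathrm{rk}_W(R_i)\ge\theta^+r.\tag{2}$$

*Small subspaces.* Let $Q\subseteq\Omega'$ be a fresh random set of density $\lambda$, and let $\pi(R)$ be the probability that $R\cup Q$ is dependent. Since $p+\lambda<\rho'$, statement (a) for the cross-section gives $\mathbb E\,\pi(R_i)=o(1)$. For every $F_i\supseteq R_i$, taking the expected size of $F_i\cap(R_i\cup Q)$ over $Q$ gives
$$\dim U_{F_i}\ge(1-\lambda)|R_i|+\lambda|F_i|-\pi(R_i)M.\tag{3}$$

*Conclusion.* Call a block good if the conclusion of Lemma 4 holds for the functions $\mathrm{rk}_W(R)/r$ in (2), for $|R|/M$, and for $\pi(R)$. Whp all blocks of a fixed partition are good. Assume the conclusion of Lemma 5 with $\xi=\delta/2$.

Given $F$ as in (d), take a partition into good blocks in each of which $F$ has density at least $\rho+\delta/2$. If $W$ has codimension $1\le r\le(1-\eta)d$, then (2) gives
$$\sum_i\mathrm{rk}_W(F_i)\ge(\theta^+-o(1))N_1r\ge(n_1+d)r.$$
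If $\dim W\le\eta d$, then $\mathrm{rk}_W(F_i)\ge\dim U_{F_i}-\eta M$, and (3) gives
$$\sum_i\mathrm{rk}_W(F_i)\ge\big((1-\lambda)p+\lambda(\rho+\tfrac\delta2)-\eta-o(1)\big)N_1M\ge(\rho+\eta-o(1))N_1M.$$
This exceeds $(n_1+d)d=(\rho+o(1))N_1M$. The case $W=V$ is trivial. By Lemma 2(2) and splitting, $F$ is spanning. ∎

## Appendix D: Proof that Random Neurons Form a Basis

We combine (c) and (d) as in the "invertibility via distance" argument of Rudelson and Vershynin (2008).

*Proof of Theorem 3.* Give the elements of $\Omega$ independent uniform labels in $[0,1]$, and list them in increasing order as $e_1,\dots,e_N$. Put $T_s=\{e_1,\dots,e_s\}$, and realise $S_p$ as the set of elements with label at most $p$. For fixed $p<\rho<p'$, whp $S_p\subseteq T_{n-1}\subseteq T_n\subseteq S_{p'}$.

Let $F=\{e:u_e\in U_{T_{n-1}}\}$. This set contains $T_{n-1}$ and is not spanning. By (d), for every $\delta>0$ we have $|F|<(\rho+\delta)N$ whp. Given $T_{n-1}$, the element $e_n$ is uniform in its complement. So $\Pr(e_n\in F)\le\delta/(1-\rho)+o(1)$. As $\delta$ is arbitrary,
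$$\Pr(e_n\in F)=o(1).$$

If $T_n$ is dependent, it contains a minimal dependent set. By (c), the probability that it contains one with at most $cN$ elements is $o(1)$. Given the set $T_n$, the element $e_n$ is uniform in it. If $e_n$ lies in a minimal dependent subset of $T_n$, then $e_n\in F$. Therefore
$$\Pr(e_n\in F)\ge c\,\big(\Pr(T_n\text{ is dependent})-o(1)\big).$$
The two displays show that $T_n$ is independent whp. ∎

## Appendix E: Proof of the Region Counts

*Proof of Theorem 2.* Suppose first that $\liminf\Lambda>1$, so that the sizes are $\bar\rho$-wide. If $\rho\le1/2$, put $h=n$. If $\rho>1/2$, choose $1/2<p<p'<\rho$ such that the sizes are $p'$-wide, and put $h=\lfloor pN\rfloor$.

Let $\zeta$ be the probability that a uniformly random $h$-set is dependent. Then $\zeta\to0$, by Theorem 3 in the first case and Proposition 1(a) in the second. Also $Z(N,h)\sim Z(N,n)$ and $Z_0(N,h)\sim Z_0(N,n)$, since in the second case all four are asymptotic to $2^N$.

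**Part 1.** Subsets of independent sets are independent. So for every $s\le h$, at least a $1-\zeta$ fraction of the $s$-sets are independent. Theorem 1(1) gives at least $(1-\zeta)Z(N,h)$ regions, and there are at most $Z(N,n)$.

**Part 2.** Identify $\Omega$ with $[N]$ by a uniformly random order. Independently, choose a uniformly random set $I$ of $h-1$ positions from $\{2,\dots,N\}$, and write $I_{>e}=\{f\in I:f>e\}$. Call $e$ *bad* if $u_e\in U_{I_{>e}}$. We show that whp no position is bad.

Fix an integer $J$. Each position $e$ is bad with probability at most $\zeta$, because $\{e\}\cup I_{>e}$ has at most $h$ elements and the order is random. So positions $e\le J$ contribute at most $J\zeta$.

For $e>J$, let $\mathcal E_e$ be the event that $e$ is the largest bad position and that $|I\cap\{2,\dots,e\}|\ge\bar\rho(e-1)/2$. This event is determined by the order and by $I_{>e}$. Conditionally on it, $e\in I$ with probability at least $\bar\rho/2$, and then $I$ is dependent. The events are disjoint, so $\sum_e\Pr(\mathcal E_e)\le2\zeta/\bar\rho$.

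Eventually $(h-1)/(N-1)\ge3\bar\rho/4$. By Hoeffding's inequality, the size condition in $\mathcal E_e$ then fails with probability at most $2\exp(-\bar\rho^2(e-1)/8)$. Altogether,
$$\Pr(\text{some position is bad})\le(J+2/\bar\rho)\zeta+2\sum_{s\ge J}e^{-\bar\rho^2s/8}.$$
Letting $N\to\infty$ and then $J\to\infty$ shows that $I$ has no broken circuit whp.

Having no broken circuit is preserved by taking subsets and by adding position 1. So the expected number of such sets is at least $(1-o(1))Z_0(N,h)$. By Theorem 1(2), this number equals the number of regions for every order, and it is at most $Z_0(N,n)$.

Finally, let $\chi$ be interior to a region for zero bias. With any other bias, a large multiple of $\chi$ has the same activation pattern. So adding a bias cannot decrease the count.

**Part 3.** Take any layer and one point in each activation region. Decrease all biases slightly, so that these points keep their patterns and have no zero preactivation. Then perturb the weights and biases to generic ones. By Theorem 1(1), the original count is at most the number of independent sets. It therefore suffices to show that a uniformly random set $X$ with at most $n$ elements is dependent whp.

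Passing to subsequences, let one index $j$ attain the minimum in $\Lambda$. Choose $p<\bar\rho$ and $\xi>0$ such that eventually $N_j\mathrm{KL}(\rho_j\|p)\le(1-2\xi)\ln N$. The entropy estimates for binomial sums give $|X|/N\to\bar\rho$ in probability. Since $X$ is uniform given its size, it can be coupled to contain $S_p$ whp.

There are $N/N_j$ disjoint lines in direction $j$. Independently, each contains more than $n_j$ elements of $S_p$ with probability at least
$$\Pr(\mathrm{Bin}(N_j,p)=n_j+1)=e^{-(\mathrm{KL}(\rho_j\|p)+o(1))N_j}\ge N^{-1+\xi}.$$
As $N_j=O(\ln N)$, whp some line does. The weight vectors on a line lie in a space of dimension $n_j$, so $X$ is dependent. ∎

## Appendix F: Proof of the Consequences

*Proof of Corollary 1.* All weight vectors are non-zero, so different activation patterns give different local linear models. Every activation region meets the cell of some leaf in a set with non-empty interior, which forces that leaf to carry the region's model. Thus different regions need different leaves. Different regions are also different atoms of the Boolean algebra. ∎

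*Proof of Corollary 2.* We adapt the folding construction of Montúfar et al. (2014) so that its coefficients factor over the modes. Put $\tau_j=N_j/n_j$ and $P=N/n$. Define
$$s_t=\sum_{i=0}^t(-2)^i,\qquad z_0=0,\qquad z_{t+1}=z_t+1/|s_t|,\qquad f(x)=\sum_{t=0}^{P-1}(-2)^t\sigma(x-z_t).$$
The slopes $s_t$ alternate in sign. So $f$ maps each of the $P$ intervals $(z_t,z_{t+1})$ affinely onto $(0,1)$, with a different activation pattern on each.

Let $A_j$ repeat every standard basis vector $\tau_j$ times. Each input entry $x$ then has $P$ copies, indexed by tuples with $0\le t_j<\tau_j$. Identify such a tuple with $t=\sum_jt_j\tau_1\cdots\tau_{j-1}$, and give that copy the bias $-z_t$. The coefficient $(-2)^t$ is a product of one factor for each mode. So the sum defining $f$ is a Tucker product, which can be absorbed into the matrices of the next layer.

After $L-1$ such layers there are $P^{n(L-1)}$ open boxes with different patterns, each mapped affinely onto $(0,1)^n$. As the last layer take one from Theorem 2(1). Rescale and translate its arrangement, by changing only the biases, so that every region meets $(0,1)^n$. Each of these regions then has a copy in every box. ∎

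*Proof of Corollary 3.* Put $n_j=N_j-r$. These sizes are proportional and balanced, and $N-n=r(N_1+N_2-r)$. Let a generic matrix of rank $r$ have column space $\ker A_1$ and row space $\ker A_2$. The tangent space there to the variety of matrices of rank at most $r$ is
$$\ker A_1\otimes\mathbb C^{N_2}+\mathbb C^{N_1}\otimes\ker A_2=\ker(A_1\otimes A_2).$$
Projection to the observed entries is injective on this space exactly when the $n$ unobserved positions are independent. By Theorem 3, this holds whp. The variety is irreducible, so the projection then has finite generic fibres. ∎
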